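\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\le{\leqslant}
\def\ge{\geqslant}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}\,}
\newcommand{\GG}{{\mathbf G}}
\newcommand{\PX}{{\mathbf P}_{\!X}}
\newcommand{\hP}{\widehat{\mathbf P}_n}
\newcommand{\inte}{\mathfrak{int}}

\begin{document}
\title[Divisibility of the resample size]
{Divisibility of the resample size and the lower bound in the moderate deviation principle for bootstrap empirical measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The conditional moderate deviation principle (MDP) describes the deviations of the bootstrap empirical measure for a typical sample. Ermakov \cite[Theorem 2.2]{er} estimated the probability of the exceptional samples, on which the lower or the upper bound of this MDP is violated. We study how far his estimate can be improved. For the lower bound, the answer depends on whether the resample size is a multiple of the sample size.

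Large deviation principles for Efron's bootstrap \cite{ef} can be found in \cite{bb,li,tw}. Relative errors of bootstrap tail probabilities were studied in \cite{wo}. For heavy tails, a few extreme observations are known to govern the weak limits of the bootstrap mean \cite{at,ha}. We know of no improvement of the estimate in \cite{er}, and of no lower estimates for the exceptional probability.

Throughout the paper,

--- $X,X_1,X_2,\ldots$ are independent, with law $\PP$ on a measurable space $S$;

--- $\hP$ is the empirical measure of $X_1,\ldots,X_n$;

--- $\PP^*_{k_n}$ is the empirical measure of $k_n$ independent draws from $\hP$;

--- $k_n/n$ is bounded, $0<a_n\to0$, and $s_n=k_na_n^2\to\infty$.

The MDP concerns $\GG_n=(\PP^*_{k_n}-\hP)/a_n$ and has speed $s_n$. In \cite[Theorem 2.2]{er} the topology is generated by functions $f$ with $\EE|f(X)|^t<\infty$, $t>2$, and $\PP(|f(X)|>u)<h(1/u)$, where $nh(ca_n)\to0$ for all $c>0$. The estimate given there is
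\begin{equation}\label{old}
O\bigl(nh(ca_n)+n^{1-t/2}\bigr),
\end{equation}
and it is the same for both bounds and for all resample sizes.

Suppose that the functions have tails $O(u^{-t})$ with $t>2$, and let $\theta_n$ be the distance from $k_n/n$ to the nearest integer. We prove that the exceptional probability of the lower bound is at most
\begin{equation}\label{new}
\begin{cases}
\exp\bigl\{-c\min(n,\ s_n^2+s_n\log n)\bigr\}&\text{if $n$ divides $k_n$},\\[2pt]
Cn\bigl(\theta_n/(k_na_n)\bigr)^t&\text{otherwise}.
\end{cases}
\end{equation}
One Pareto law and one open set attain both expressions, up to the values of $c$ and $C$. The first is attained for every $a_n$. The second is attained whenever $na_n^t$ is bounded, which covers the zone allowed in \cite{er} for this law. Thus, when $a_n=n^{-1/4}$ and $t\ge4$, removing one draw from Efron's resample turns an exponentially small probability into a power of $n$. For the upper bound no such gain is possible: its exceptional probability is at least $cn^{1-t/2}$ for this law, even if $k_n=n$.

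When $n$ divides $k_n$, we also give a condition for the lower bound that involves no moments. It is sufficient for all functions, and necessary for those with a unimodal law. It can hold when $f(X)$ has no finite moment of positive order.

The results for divisible $k_n$ rest on an inequality that holds for every sample in $R^d$. \emph{If $n$ divides the resample size and $0<\delta\le1/2$, then the bootstrap mean lies within $\delta$ standard errors of the sample mean with probability at least $\delta^{C_d}$.} The inequality fails for every other resample size, and $C_1$ cannot be taken equal to $1$.

Lower estimates of this kind are called reverse Littlewood--Offord inequalities; see \cite{be,he} for sums of unit vectors with random signs. The pigeonhole principle gives such an estimate for the difference of two independent copies of a sum. This is used in \cite{he}, together with a second sum over a random set of indices. For dependent copies, a power estimate was obtained in \cite{hhm} under a symmetry assumption. Bootstrap weights are asymptotically Poisson, so they are neither symmetric nor bounded. We represent a Poisson variable through a random number of symmetric steps. An entropy argument then shows that the costs of the successive steps are summable.

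Section 2 contains the results on the MDP, and Section 3 the small ball inequality. The inequality is proved in Section 4. The theorems of Section 2 are proved in Sections 5 and 6.

We use the following notation:

-- $C,c$ are positive constants, which do not depend on $n$;

-- $|\cdot|$ is the Euclidean norm, and $\chi(A)$ is the indicator of $A$;

-- $\PX$ is the conditional probability given the sample;

-- $W_i$ is the number of times the index $i$ is drawn, and $\lambda_n=k_n/n$;

-- $\pi_\mu(r)=e^{-\mu}\mu^r/r!$ are the Poisson probabilities.

We often omit the index $n$ in $k,a,s,\lambda,\theta$. In this notation
\begin{equation}\label{rep}
\int f\,d\GG_n=\frac1{ka}\sum_{i=1}^n(W_i-\lambda)f(X_i).
\end{equation}

\section{Lower bound in the conditional MDP}

\subsection{Topologies and rate function}
Let $\Sigma$ be a set of measurable functions $f:S\to R^1$ containing the bounded ones. We do not assume that they are $\PP$-integrable. Let $\Lambda_{0\Sigma}$ consist of the finite signed measures $\GG$ such that $\GG(S)=0$ and $\int|f|\,d|\GG|<\infty$ for all $f\in\Sigma$. It carries the $\tau_\Sigma$-topology, generated by the maps $\GG\mapsto\int f\,d\GG$, $f\in\Sigma$. The measure $\GG_n$ always belongs to $\Lambda_{0\Sigma}$.

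The rate function is
$$
\rho_0^2(\GG)=\frac12\int\Bigl(\frac{d\GG}{d\PP}\Bigr)^2d\PP
$$
if $\GG\ll\PP$, and is infinite otherwise. Its infimum over $\Omega\subset\Lambda_{0\Sigma}$ is denoted by $\rho_0^2(\Omega)$. The converse statements below use the open sets
$$
\Omega_f^0=\Bigl\{\GG:\Bigl|\int f\,d\GG\Bigr|<2\Bigr\},\qquad
\Omega_f=\Bigl\{\GG:1<\int f\,d\GG<2\Bigr\}.
$$
Note that $\rho_0^2(\Omega_f^0)=0$. We call $f$ \emph{unimodal} if $f(X)$ has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

\subsection{Exceptional probability}
Given the sample, $\GG_n$ takes finitely many values. Hence
$$
L_n(\Omega)=s_n^{-1}\log\PX(\GG_n\in\Omega)
$$
is defined for every $\Omega\subset\Lambda_{0\Sigma}$. For $\epsilon>0$, let $\beta_n(\Omega,\epsilon)$ be the outer probability of the event
$$
L_n(\Omega)<-\rho_0^2(\inte(\Omega))-\epsilon,
$$
where $\inte(\Omega)$ is the interior of $\Omega$. We say that the lower bound holds for $\Omega$ \emph{in probability} if $\beta_n(\Omega,\epsilon)\to0$ for all $\epsilon>0$. It holds \emph{almost surely} if $\liminf L_n(\Omega)\ge-\rho_0^2(\inte(\Omega))$ outside a null set.

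Our lower estimates of $L_n(\Omega)$ use only subsets of $\Omega$ defined by finitely many integrals. They therefore also apply to the inner probabilities used in \cite{er}.

\subsection{A criterion for the lower bound}
Let $Y_{(1)}\ge\ldots\ge Y_{(n)}$ be the ordered values of $|f(X_1)|,\ldots,|f(X_n)|$. Put
\begin{equation}\label{J}
J_n(f)=\min\Bigl\{j\ge0:\ \frac1n\sum_{i>j}Y_{(i)}^2\le e^{j}\Bigr\}.
\end{equation}
Almost surely, $J_n(f)=O(1)$ if $\EE f^2(X)<\infty$, and $J_n(f)=O(\log n)$ if $\EE|f(X)|^p<\infty$ for some $p>0$.

\begin{theorem}\label{t1}
Let $n$ divide $k_n$ for all $n$.

{\rm(i)} If $J_n(f)/s_n\to0$ almost surely for each $f\in\Sigma$, then the lower bound holds almost surely for each $\Omega\subset\Lambda_{0\Sigma}$.

{\rm(ii)} If $f\in\Sigma$ is unimodal and the lower bound holds almost surely for $\Omega_f^0$, then $J_n(f)/s_n\to0$ almost surely.

Both statements remain true with ``in probability'' in place of ``almost surely''.
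\end{theorem}

\noindent\textbf{Example.} Let $\PP(f(X)>u)=(\log(e+u))^{-\alpha}$ for $u\ge0$, where $\alpha>0$. Let $\Sigma$ consist of $f$ and the bounded functions, and put $m_n=n^{1/(1+\alpha)}$. The number of values $f(X_i)$ above $e^{m_n}$ is binomial with mean $m_n(1+o(1))$. By Chernoff's inequality and the Borel--Cantelli lemma, it eventually lies in $(m_n/2,2m_n)$. Then $m_n/2\le J_n(f)\le2m_n+1$. So, for $k_n=n$, the lower bound holds almost surely for each $\Omega$ if and only if
$$
a_n\,n^{\alpha/(2+2\alpha)}\to\infty .
$$

Now suppose that $n$ does not divide $k_n$, for instance $k_n=n-1$. Then $|W_i-\lambda|\ge1/n$ for all $i$, and the sum in \eqref{rep} has modulus at least $Y_{(1)}/n-2kY_{(2)}$. The variables $\log(e+f(X_i))$ have a Pareto law, so the gap between the two largest is of order $n^{1/\alpha}$ in probability. Hence $Y_{(1)}\ge n^3Y_{(2)}\ge n^3$ with probability tending to one. On this event $\PX(\GG_n\in\Omega_f^0)=0$ for large $n$, and the lower bound fails for every sequence $a_n$.

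\subsection{Rates of convergence}
The quantity $J_n$ also controls the exceptional probability from both sides.

\begin{theorem}\label{t2}
Let $\epsilon>0$.

{\rm(i)} For each $\Omega\subset\Lambda_{0\Sigma}$ there are $f_1,\ldots,f_d\in\Sigma$ and $c>0$ such that, for all large $n$ dividing $k_n$,
$$
\beta_n(\Omega,\epsilon)\le e^{-cn}+\sum_{l=1}^d\PP(J_n(f_l)>cs_n).
$$

{\rm(ii)} Let $f\in\Sigma$ be unimodal and let $\rho_0^2(\Omega_f)<\infty$. There is $C$ such that, for all large $n$ dividing $k_n$,
$$
\beta_n(\Omega_f,\epsilon)\ge\max\Bigl\{e^{-Cn},\ \frac12\PP(J_n(f)>Cs_n)\Bigr\}.
$$
\end{theorem}

For $t>2$, let $\Sigma_t$ be the set of all measurable $f$ with $\sup_{u>0}u^t\,\PP(|f(X)|>u)<\infty$. It contains the classes $\Theta_t$ and $\Theta_{t,h}$ of \cite{er}. Put
$$
\psi_n=\min(n,\ s_n^2+s_n\log n),\qquad
\omega_n=n\Bigl(\frac{\theta_n}{k_na_n}\Bigr)^t .
$$

\begin{theorem}\label{t3}
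Let $\Sigma=\Sigma_t$ with $t>2$, and let $\epsilon>0$.

{\rm(i)} For each $\Omega\subset\Lambda_{0\Sigma}$ there are $c,C$ such that, for all large $n$,
$$
\beta_n(\Omega,\epsilon)\le e^{-c\psi_n}\ \text{ if }\ \theta_n=0,\qquad
\beta_n(\Omega,\epsilon)\le C\omega_n\ \text{ if }\ \theta_n>0 .
$$

{\rm(ii)} Let $\PP(f(X)>u)=(1+u)^{-t}$ for $u\ge0$. There is $C$ such that
$$
\beta_n(\Omega_f,\epsilon)\ge e^{-C\psi_n}\quad\text{for all large $n$ with $\theta_n=0$}.
$$
If $na_n^t$ is bounded, there is also $c>0$ such that
$$
\beta_n(\Omega_f,\epsilon)\ge c\,\omega_n\quad\text{for all large $n$ with $\theta_n>0$}.
$$
\end{theorem}

If $\theta_n>0$, no observation can be drawn exactly $\lambda_n$ times, and a single observation of order $k_na_n/\theta_n$ destroys the lower bound. If $\theta_n=0$, the term $s_n^2+s_n\log n$ comes from about $s_n$ observations of order $\sqrt n\,e^{Cs_n}$. The term $n$ comes from samples whose variance is too small.

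\medskip
\noindent\textbf{Example.} In (ii), take $t=6$ and $a_n=n^{-1/4}$. Then $\beta_n(\Omega_f,\epsilon)$ is of order $n^{-7/2}$ for $k_n=\lfloor n/2\rfloor$, and of order $n^{-19/2}$ for $k_n=n\pm1$. For $k_n=n$ it lies between $e^{-Cn}$ and $e^{-cn}$. The estimate \eqref{old}, with any moment order in $[3,6)$, gives $O(n^{-1/2})$ in all three cases.
\medskip

For the upper bound of the MDP, the exceptional probability is at least a power of $n$ even in the divisible case.

\begin{theorem}\label{t4}
Let $k_n=n$, and let $\Sigma$ and $f$ be as in Theorem {\rm\ref{t3}(ii)}. The closed set $\Omega=\{\GG:\int f\,d\GG\ge1\}$ has $\rho_0^2(\Omega)>0$. For $0<\epsilon<\rho_0^2(\Omega)$ and all large $n$,
$$
\PP\bigl(L_n(\Omega)>-\rho_0^2(\Omega)+\epsilon\bigr)\ge cn^{1-t/2}.
$$
\end{theorem}

\section{Small ball probabilities of bootstrap means}

For points $x_1,\ldots,x_n\in R^d$ put $\bar x=n^{-1}\sum x_i$ and $\widehat\sigma^2=n^{-1}\sum|x_i-\bar x|^2$. Let $\bar x_k^*$ be the mean of $k$ draws with replacement from these points.

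\begin{theorem}\label{t5}
For each $d$ there is $C_d$ with the following property. For all $n$, all multiples $k$ of $n$, all $x_1,\ldots,x_n\in R^d$ and all $0<\delta\le1/2$,
\begin{equation}\label{ball}
\PP\bigl(|\bar x_k^*-\bar x|\le\delta\widehat\sigma k^{-1/2}\bigr)\ge\delta^{C_d}.
\end{equation}
\end{theorem}

If $n$ does not divide $k$, the left-hand side of \eqref{ball} vanishes for the sample $1,0,\ldots,0$ and small $\delta$. For $d=1$ and $k=n$, the normal approximation suggests the lower estimate $c\delta$. This is false.

\begin{theorem}\label{t6}
Let $d=1$, $k=n$, $x_i=2^{i-1}$ and $\delta=2^{-n}$. Then the left-hand side of \eqref{ball} is $o(\delta^{1.1})$ as $n\to\infty$.
\end{theorem}

\noindent\textbf{Remark.} We do not determine the best value of $C_d$, or the best constants in the exponents of Theorem \ref{t3}.

\section{Proofs of Theorems \ref{t5} and \ref{t6}}

The vector $(W_i)$ has the law of $n$ independent Poisson variables with mean $\lambda$, conditioned on their sum being $k$. So, for a set $I$ of $m$ indices,
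\begin{equation}\label{pois}
\PP(W_i=w_i,\ i\in I)=\frac{\pi_{\lambda(n-m)}\bigl(k-\sum_{i\in I}w_i\bigr)}{\pi_k(k)}\prod_{i\in I}\pi_\lambda(w_i).
\end{equation}
By Stirling's formula, for $\mu\ge1$ and integer $r$,
\begin{equation}\label{stir}
\pi_\mu(r)\le C\mu^{-1/2},\qquad\text{and}\qquad
\pi_\mu(r)\ge c\mu^{-1/2}\ \text{ if }\ |r-\mu|\le\mu^{1/2}.
\end{equation}

The main step is the following lemma.

\begin{lemma}\label{l1}
Let $N_1,\ldots,N_m$ be independent Poisson variables with mean $1$. Let $x_1,\ldots,x_m\in R^d$ and $\sigma^2=\sum|x_i|^2$. Then
$$
\PP\Bigl(\Bigl|\sum_{i=1}^m(N_i-1)x_i\Bigr|\le1\Bigr)\ge(2+\sigma)^{-C},
$$
where $C$ depends only on $d$.
\end{lemma}

Its proof needs a representation of the Poisson law. Let $\eta$ be the law of the difference of two independent fair bits, so that $\eta(0)=1/2$ and $\eta(\pm1)=1/4$. Put
$$
\nu(w)=2\pi_1(w)-\eta(w-1),\qquad w=0,1,\ldots
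$$
The numbers $\nu(0)=2/e-1/4$, $\nu(1)=2/e-1/2$ and $\nu(2)=1/e-1/4$ are positive. Thus $\nu$ is a probability law with mean $1$. We embed it in a random walk by the local stopping rule (see \cite{lw}).

\begin{lemma}\label{l2}
There is a function $q:\{0,1,\ldots\}\to[0,0.9]$ with $q(0)=0$ and the following property. Start a walk at $1$. At each time, if its position is $w$, let it make a step with law $\eta$ with probability $q(w)$, and let it stop forever otherwise. Then its final position has law $\nu$.
\end{lemma}

\begin{proof}
Put $g(w)=4\sum_{z>w}(z-w)\nu(z)$ for $w\ge1$, and $g(w)=0$ for $w\le0$. Since $\nu$ has mean $1$, we have $g(1)=4\nu(0)$ and
$$
\tfrac14\bigl(g(w-1)-2g(w)+g(w+1)\bigr)=\nu(w)-\chi(w=1)
$$
for all integers $w$. In other words, $\nu+g=\delta_1+g*\eta$, where $\delta_1$ is the unit mass at $1$. Define $q=g/(\nu+g)$.

We have $g(1)=8/e-1<9\nu(1)$ and $g(2)=24/e-8<9\nu(2)$. For $w\ge3$ we have $g(w)/\nu(w)\le4\sum_{i\ge1}i4^{-i}<9$. Hence $q\le0.9$, and the walk stops almost surely.

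Let $p_j(w)$ be the probability that the walk makes at least $j$ steps and is at $w$ after $j$ steps. Then $p_0=\delta_1$ and $p_{j+1}=(qp_j)*\eta$. Since $\nu+g=\delta_1+(q(\nu+g))*\eta$, induction gives $p_0+\ldots+p_j\le\nu+g$. The final law is $(1-q)\sum_jp_j\le\nu$. Both sides have mass one, so they coincide.
\end{proof}

Below $\mathsf H$, $\mathsf I$ and $\mathsf D$ denote entropy, mutual information and relative entropy. We use their standard properties \cite{ct}. In particular, an integer-valued variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$. Estimating a probability by means of a law built from conditionally independent copies is a known device; see, for instance, \cite{sz}.

\begin{proof}[Proof of Lemma \ref{l1}]
Denote the event in the lemma by $E$. Making the contribution of each step of the walks small separately would cost a power of $2+\sigma$ per step. Instead, we let a reserve of indices absorb these contributions, and we correct the reserve once, at the end.

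\emph{Labels.} Label the indices $i$ independently. With probability $1/(2j(j+1))$, put $i$ in the reserve set $R_j$, $j\ge1$. With the remaining probability $1/2$, call $i$ a walker and attach to it independent variables $\zeta_{i1},\zeta_{i2},\ldots$, uniform on $(0,1)$. Let $K_j$ be the set of walkers with $\max(\zeta_{i1},\ldots,\zeta_{ij})<0.9$. Put
$$
T_j=R_j\cup K_j\quad(j\ge1),\qquad T_0=\bigcup_{j\ge1}R_j .
$$
Almost surely only finitely many $T_j$ are nonempty. Until the last part of the proof we fix all labels, including the variables $\zeta_{ij}$.

\emph{The reference law $\mathsf P$.} For $j=1,2,\ldots$ we successively generate vectors $u^j\in\{0,1\}^{T_j}$ and $v^j\in\{0,1\}^{K_j}$. All walkers start at $1$. A walker $i$ at position $w$ is active at stage $j$ if it was active at all earlier stages and $\zeta_{ij}<q(w)$. The set $A_j$ of active walkers is determined by the earlier stages, and $A_j\subset K_j$. Put $B_j=K_j\setminus A_j$.

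Under $\mathsf P$, the pair $(u^j,v^j)$ is uniform among the pairs that agree on $B_j$. Each walker $i\in K_j$ then moves by $u^j_i-v^j_i$. After the last stage we choose $v^0$ uniformly in $\{0,1\}^{T_0}$. Define
$$
N_i=1+u_i^j-v_i^0\ \text{ for } i\in R_j,\qquad
N_i=1+\sum_{j:\,i\in K_j}(u_i^j-v_i^j)\ \text{ for a walker } i.
$$
By Lemma \ref{l2}, after averaging over the labels the $N_i$ are independent and have the law $\frac12\eta(\cdot-1)+\frac12\nu=\pi_1$.

\emph{A law $\mathsf Q$ concentrated on $E$.} For $j\ge0$ and $y\in\{0,1\}^{T_j}$ put
$$
S_j(y)=\sum_{i\in T_j}y_ix_i,\qquad
\varphi_j(y)=\bigl\lfloor2^{j+1}\sqrt d\,S_j(y)\bigr\rfloor,
$$
with the integer part taken in each coordinate. If $\varphi_j(y)=\varphi_j(y')$, then $|S_j(y)-S_j(y')|\le2^{-j-1}$. We write $y_A$ for the restriction of $y$ to $A$.

Let $y^j\in\{0,1\}^{T_j}$, $j\ge1$, be independent and uniform. Let $y^0\in\{0,1\}^{T_0}$ coincide with $y^j$ on $R_j$ for each $j$. It is uniform too. Under $\mathsf Q$, at stage $j$ we put $v^j=y^j_{K_j}$ and choose $u^j$ uniformly among the vectors satisfying
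$$
\varphi_j(u^j)=\varphi_j(y^j),\qquad u^j_{B_j}=y^j_{B_j}.
$$
After the last stage we choose $v^0$ uniformly among the vectors with $\varphi_0(v^0)=\varphi_0(y^0)$. Then
$$
\sum_i(N_i-1)x_i=\sum_{j\ge1}\bigl(S_j(u^j)-S_j(y^j)\bigr)+S_0(y^0)-S_0(v^0).
$$
The norm of this vector is at most $\sum_{j\ge0}2^{-j-1}=1$. Regard $\mathsf P$ and $\mathsf Q$ as laws of $((u^j,v^j)_{j\ge1},v^0)$. We have shown that $\mathsf Q(E)=1$, and so
\begin{equation}\label{kl}
-\log\mathsf P(E)\le\mathsf D(\mathsf Q\|\mathsf P).
\end{equation}

\emph{The relative entropy.} We apply the chain rule. Fix the pairs produced before stage $j$. Under $\mathsf Q$, the vector $y^j$ is independent of them. The vector $u^j$ is a conditionally independent copy of $y^j$ given $(\varphi_j(y^j),y^j_{B_j})$. Hence $u^j$ is uniform, and
$$
\mathsf H(v^j\mid u^j)=\mathsf H\bigl(y^j_{A_j}\mid\varphi_j(y^j),y^j_{B_j}\bigr).
$$
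The conditional relative entropy at stage $j$ therefore equals
$$
\mathsf H(y^j_{A_j})-\mathsf H(v^j\mid u^j)
=\mathsf I\bigl(y^j_{A_j};\varphi_j(y^j)\mid y^j_{B_j}\bigr)
\le\mathsf I\bigl(y^j_{K_j};\varphi_j(y^j)\bigr).
$$
The right-hand side depends only on the labels.

The vector $v^0$ is uniform under $\mathsf Q$. Its contribution is thus its mutual information with all the preceding pairs. It is conditionally independent of them given $\varphi_0(y^0)$, so this contribution is at most $\mathsf H(\varphi_0(y^0))$. We obtain
\begin{equation}\label{chain}
\mathsf D(\mathsf Q\|\mathsf P)\le\mathsf H(\varphi_0(y^0))+\sum_{j\ge1}\mathsf I\bigl(y^j_{K_j};\varphi_j(y^j)\bigr).
\end{equation}
Each coordinate of $\varphi_j(y^j)$ has standard deviation at most $2^j\sqrt d\,\sigma+1$. Consequently,
\begin{equation}\label{ent}
\mathsf H(\varphi_j(y^j))\le C(j+1)\log(2+\sigma),\qquad j\ge0.
\end{equation}

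\emph{Averaging over the labels.} We argue as in the usual proof of the inequalities of Han and Shearer. Fix $j\ge1$ and the set $T_j$; this fixes the function $\varphi_j$. For $i\in T_j$ put
$$
h_i=\log2-\mathsf H\bigl(y_i^j\mid\varphi_j(y^j),\ (y^j_l)_{l\in T_j,\,l<i}\bigr)\ge0 .
$$
By the chain rule, $\sum_{i\in T_j}h_i=\mathsf H(\varphi_j(y^j))$. Since conditioning does not increase entropy, the chain rule also gives
$$
\mathsf I\bigl(y^j_{K_j};\varphi_j(y^j)\bigr)\le\sum_{i\in K_j}h_i .
$$
Given $T_j$, each of its elements belongs to $K_j$ with probability at most
$$
\PP(i\in K_j)/\PP(i\in R_j)=j(j+1)\,0.9^j.
$$
Average \eqref{kl} over the labels, and use Jensen's inequality, \eqref{chain} and \eqref{ent}. This gives
$$
-\log\PP(E)\le C\Bigl(1+\sum_{j\ge1}j(j+1)^2\,0.9^j\Bigr)\log(2+\sigma).
$$
The series converges, and Lemma \ref{l1} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
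All constants here depend only on $d$. Repeating each point $k/n$ times, we may assume that $k=n$. The case $\widehat\sigma=0$ is trivial, so we may also assume that $\bar x=0$ and $\widehat\sigma=1$. The event in \eqref{ball} is then $|\sum(W_i-1)x_i|\le\delta\sqrt n$.

At least half of the points satisfy $|x_i|\le2$. Partition this ball into at most $C\delta^{-d}$ sets of diameter at most $\delta/3$. One of them contains $m\ge\max(1,c\delta^dn)$ points. Let $I$ be the set of their indices, let $z$ be their mean, and put $x_i'=x_i-z$. Since $\sum(W_i-1)=0$, we can replace $x_i$ by $x_i'$. We have
$$
\sum_{i=1}^n|x_i'|^2\le5n,\qquad\sum_{i\in I}x_i'=0,\qquad|x_i'|\le\delta/3\ \text{ for } i\in I.
$$

Apply Lemma \ref{l1} to the vectors $(2x_i'/(\delta\sqrt n),\,m^{-1/2})\in R^{d+1}$, $i\notin I$. For them $\sigma^2\le20\delta^{-2}+C\delta^{-d}$. Hence, for independent Poisson weights, the event
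\begin{equation}\label{out}
\Bigl|\sum_{i\notin I}(W_i-1)x_i'\Bigr|\le\frac{\delta\sqrt n}2,\qquad
\Bigl|\sum_{i\notin I}(W_i-1)\Bigr|\le\sqrt m
\end{equation}
has probability at least $\delta^C$. By \eqref{pois} and \eqref{stir}, on this event the multinomial law of $(W_i)_{i\notin I}$ has density at least $c$ with respect to the Poisson law. So the bootstrap probability of \eqref{out} is at least $c\delta^C$.

Given $(W_i)_{i\notin I}$, the vector $\sum_{i\in I}(W_i-1)x_i'=\sum_{i\in I}W_ix_i'$ is a sum of at most $n$ independent centered vectors of norm at most $\delta/3$. By Chebyshev's inequality, its norm is at most $\delta\sqrt n/2$ with probability at least $5/9$. Since $\delta\le1/2$, the constant factors can be absorbed in the power of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
Here $\delta\widehat\sigma\sqrt n<1$, so the event in \eqref{ball} is $\sum(W_i-1)2^{i-1}=0$. By \eqref{pois} and \eqref{stir}, its probability is at most $C\sqrt n$ times the probability of the same equality for independent Poisson variables $N_i$ with mean $1$.

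Put $r_0=0$ and $r_i=(r_{i-1}+N_i-1)/2$. The equality forces all $r_i$, $i\le n$, to be integers. By induction they are then nonnegative. Let $y=1.2$. For an integer $r\ge0$,
$$
\EE\bigl[y^{2r_i}\chi(r_i\text{ is an integer})\mid r_{i-1}=r\bigr]=
\begin{cases}e^{-1}y^{r-1}\sinh y,&r\text{ even},\\ e^{-1}y^{r-1}\cosh y,&r\text{ odd}.\end{cases}
$$
Both $y^{-1}\sinh y$ and $y^{-2}\cosh y$ are less than $1.258$, so the right-hand side is at most $0.463\,y^{2r}$. By iteration, all $r_i$, $i\le n$, are integers with probability at most $0.463^n$. It remains to note that $2^{-1.1}>0.466$.
\end{proof}

\section{Proofs of Theorems \ref{t1} and \ref{t2}}

We first reduce the lower bound to a small ball probability by the usual change of measure. This step does not require divisibility.

\begin{lemma}\label{l3}
Let $\rho=\rho_0^2(\inte(\Omega))<\infty$ and $\epsilon>0$. There are $f=(f_1,\ldots,f_d)$ with $f_l\in\Sigma$, a measurable map $F:S\to R^{d+1}$ with $|F|^2\le1+|f|^2$, a number $\gamma>0$, and events $\mathcal A_n$ depending only on the sample, with the following property. For all large $n$ we have $\PP(\mathcal A_n)\ge1-e^{-cn}$ and, on $\mathcal A_n$,
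\begin{equation}\label{red}
\PX(\GG_n\in\Omega)\ge e^{-(\rho+\epsilon)s}\,\PX\Bigl(\Bigl|\int F\,d\GG_n\Bigr|\le\gamma\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\GG\in\inte(\Omega)$ whose density $g$ satisfies $\frac12\int g^2d\PP<\rho+\epsilon/2$. Choose $f$ and $\gamma_0>0$ so that, with $z=\int f\,d\GG$, every $\GG'\in\Lambda_{0\Sigma}$ satisfying $|\int f\,d\GG'-z|\le3\gamma_0$ belongs to $\Omega$.

Let $A_M=\{|f|\le M,\ |g|\le M\}$, and fix $M_0$ with $\PP(A_{M_0})>0$. Put $g_M=g\chi(A_M)-c_M\chi(A_{M_0})$, where the real number $c_M$ is chosen so that $\int g_M\,d\PP=0$. Then $c_M\to0$ as $M\to\infty$. Since $\int|fg|\,d\PP<\infty$, we can fix $M\ge M_0$ such that
$$
\Bigl|\int fg_M\,d\PP-z\Bigr|<\gamma_0,\qquad\frac12\int g_M^2\,d\PP<\rho+\frac\epsilon2 .
$$

Put $A=A_M$, $p_n=\hP(A)$, $\mu_n=\hP(\cdot\mid A)$ and $\widetilde g_n=g_M-\int g_M\,d\mu_n$. Let $\mathcal A_n$ be the event
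$$
p_n>0,\qquad\Bigl|p_n\int f\widetilde g_n\,d\mu_n-z\Bigr|<\gamma_0,\qquad
\frac{p_n}2\int\widetilde g_n^{\,2}\,d\mu_n<\rho+\frac\epsilon2 .
$$
These inequalities hold when the sample means of the bounded functions $\chi(A)$, $f\chi(A)$, $g_M$, $fg_M$ and $g_M^2$ are close enough to their expectations. Hoeffding's inequality gives $\PP(\mathcal A_n)\ge1-e^{-cn}$ for large $n$.

Put $F=(f,1)\chi(S\setminus A)$ and $\gamma=\gamma_0/(1+M)$. Fix a sample in $\mathcal A_n$. Condition on which draws fall outside $A$, and on their values. This determines $\int F\,d\GG_n$; suppose that its norm is at most $\gamma$. The other draws $\xi_1,\ldots,\xi_{k'}$ are independent with law $\mu_n$, and $|k'/k-p_n|\le\gamma a$. We have
$$
\int f\,d\GG_n=\int_{S\setminus A}f\,d\GG_n+\frac{k'/k-p_n}a\int f\,d\mu_n+U,
$$
where
$$
U=\frac1{ka}\sum_{i=1}^{k'}\Bigl(f(\xi_i)-\int f\,d\mu_n\Bigr).
$$
The first two terms have total norm at most $\gamma_0$. So $\GG_n\in\Omega$ whenever $|U-z|\le2\gamma_0$.

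Now give the $\xi_i$ the law $(1+a\widetilde g_n)\,d\mu_n$, which is a probability law for large $n$. Let $V=\sum\log(1+a\widetilde g_n(\xi_i))$ be the log-likelihood ratio. Under the new law, $U$ has mean $p_n\int f\widetilde g_n\,d\mu_n+O(a)$, and its coordinates have variances $O(1/s)$. The variable $V$ has mean $s\bigl(\frac12p_n\int\widetilde g_n^{\,2}d\mu_n+O(a)\bigr)$ and variance $O(s)$. These estimates are uniform in the sample and in the conditioning.

By Chebyshev's inequality, for large $n$ the event
$$
|U-z|\le2\gamma_0,\qquad V\le(\rho+2\epsilon/3)s
$$
has probability at least $1/2$ under the new law. Under the original law its probability is thus at least $\frac12e^{-(\rho+2\epsilon/3)s}\ge e^{-(\rho+\epsilon)s}$. Removing the conditioning gives \eqref{red}.
\end{proof}

The next two lemmas estimate the cost of large observations in terms of $J_n$.

\begin{lemma}\label{l4}
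In the notation of Lemma {\rm\ref{l3}}, for all large $n$ dividing $k_n$ we have, on $\mathcal A_n$,
$$
L_n(\Omega)\ge-\rho-\epsilon-\frac Cs\Bigl(1+\sum_{l=1}^dJ_n(f_l)\Bigr).
$$
\end{lemma}

\begin{proof}
Put $j=J_n(|F|)$ and $j'=\sum_lJ_n(f_l)$. Delete every observation that is trimmed in \eqref{J} for some $f_l$. At most $j'$ observations are deleted, and the sum of $|F(X_i)|^2$ over the others is at most $n(d+1)e^{j'}$. Hence $j\le j'+d$.

Let $D$ be the event that each of the $j$ indices with the largest $|F(X_i)|$ is drawn exactly $\lambda$ times. By \eqref{pois} and \eqref{stir},
$$
\PX(D)\ge c\,\pi_\lambda(\lambda)^j\ge ce^{-Cj}.
$$
On $D$ these indices contribute nothing to $T=\sum(W_i-\lambda)F(X_i)$. If $j=n$, then $T=0$ on $D$. Otherwise, given $D$, the other draws form a resample of size $\lambda(n-j)$ from the remaining $n-j$ points. For these points $\lambda(n-j)\widehat\sigma^2\le ke^j$. Theorem \ref{t5} with $\delta=\frac12e^{-j/2}$ gives
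$$
\PX(|T|\le\sqrt k\mid D)\ge e^{-C(1+j)}.
$$
Since $\sqrt k\le\gamma ka$ for large $n$, the lemma follows from \eqref{rep} and \eqref{red}.
\end{proof}

Let $f$ be unimodal. By Khintchine's theorem \cite[Section V.9]{fe}, $f(X)$ has the law of $UZ$, where $U$ is uniform on $(0,1)$ and independent of $Z$. The quantities $L_n(\Omega_f^0)$, $L_n(\Omega_f)$ and $J_n(f)$ depend only on the values $f(X_i)$. We may therefore assume that $f(X_i)=U_iZ_i$, with independent copies $(U_i,Z_i)$ of $(U,Z)$. Define $\widetilde J_n$ by \eqref{J} with $Z_i$ in place of $f(X_i)$. Then $\widetilde J_n\ge J_n(f)$. Write $\mathcal Z=(Z_i)_{i\ge1}$.

\begin{lemma}\label{l5}
For all large $n$ dividing $k_n$,
$$
\PP\Bigl(L_n(\Omega_f^0)\le-\frac{\widetilde J_n}{8s}+\frac{\log s}s\Bigm|\mathcal Z\Bigr)\ge\frac12 .
$$
\end{lemma}

\begin{proof}
Fix $\mathcal Z$, and put $j=\widetilde J_n$ and $T=\sum(W_i-\lambda)U_iZ_i$. By Markov's inequality and $s\to\infty$, it suffices to prove that
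\begin{equation}\label{anti}
\PP(|T|<2ka\mid\mathcal Z)\le C\sqrt s\,e^{-j/8},
\end{equation}
with $C$ independent of $\mathcal Z$. This is trivial for $j\le1$, so let $j\ge2$.

Renumber so that $|Z_1|\ge\ldots\ge|Z_n|$. By the minimality of $j$, we have $\sum_{i\ge j}Z_i^2>ne^{j-1}$. Put $m=\lfloor j/2\rfloor$ and split the even indices into the classes
$$
I_r=\{2r,\ 2r+2m,\ 2r+4m,\ldots\}\cap[1,n],\qquad1\le r\le m.
$$
By monotonicity,
$$
\sum_{i\in I_r}Z_i^2\ge\frac1{2m}\sum_{i\ge2r}Z_i^2\ge\frac{ne^{j-1}}j .
$$

Put $V=\sum(W_i-\lambda)^2Z_i^2$. If $V<ne^{j-1}/(2j)$, then in every class the indices with $W_i=\lambda$ carry at least half of the sum of $Z_i^2$. Since $\pi_\lambda(\lambda)\le1/e$, for independent Poisson weights this has probability at most $(2/e)^m$, by Markov's inequality in each class. There are at most $n/2$ even indices. By \eqref{pois} and \eqref{stir}, the multinomial law of their weights has density at most $C$ with respect to the Poisson law. Hence
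$$
\PP\bigl(V<ne^{j-1}/(2j)\mid\mathcal Z\bigr)\le C(2/e)^m\le Ce^{-j/8}.
$$

Now fix weights with $V\ge ne^{j-1}/(2j)$. Then $T$ is a sum of independent uniform variables, so it has a log-concave density, with variance $V/12$. A log-concave density with variance $v$ is bounded by $v^{-1/2}$ \cite[Lemma 5.5]{lv}. The probability of $|T|<2ka$ is therefore at most
$$
4ka\sqrt{12/V}\le C\sqrt{sj}\,e^{-j/2}.
$$
This proves \eqref{anti}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(i) If $\rho_0^2(\inte(\Omega))=\infty$, there is nothing to prove. Otherwise apply Lemma \ref{l4} with $\epsilon/2$. If $c$ is small and $J_n(f_l)\le cs$ for all $l$, the last term in that lemma is at most $\epsilon/2$ in modulus for large $n$.

(ii) Put $\rho=\rho_0^2(\Omega_f)$ and $C_0=8(\rho+\epsilon+1)$. Since $\Omega_f\subset\Omega_f^0$, Lemma \ref{l5} gives
$$
\beta_n(\Omega_f,\epsilon)\ge\tfrac12\PP(\widetilde J_n>C_0s)\ge\tfrac12\PP(J_n(f)>C_0s).
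$$
Next, choose $b>0$ with $2b^{-2}>\rho+\epsilon$. Some interval of length $b$ contains $f(X)$ with probability $p>0$. With probability $p^n$ it contains all $f(X_i)$, $i\le n$. In that case Hoeffding's inequality gives $\PX(\GG_n\in\Omega_f)\le\exp\{-2s/b^2\}$. Thus $\beta_n(\Omega_f,\epsilon)\ge p^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Part (i) in probability follows from Theorem \ref{t2}(i). By the Borel--Cantelli lemma, almost surely $\mathcal A_n$ occurs for all large $n$. The almost sure version therefore follows from Lemma \ref{l4}, applied with $\epsilon=1,1/2,1/3,\ldots$

For (ii), fix $\epsilon>0$. By Lemma \ref{l5}, for large $n$,
\begin{equation}\label{nec}
\PP(L_n(\Omega_f^0)<-\epsilon\mid\mathcal Z)\ge\tfrac12\chi(\widetilde J_n>16\epsilon s_n).
\end{equation}
Taking expectations gives the statement in probability. Suppose now that, with positive probability, $J_n(f)>16\epsilon s_n$ infinitely often. Then the same is true of $\widetilde J_n$. For each such $\mathcal Z$, \eqref{nec} and Fatou's lemma show that $L_n(\Omega_f^0)<-\epsilon$ infinitely often with conditional probability at least $1/2$. So the lower bound does not hold almost surely for $\Omega_f^0$.
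\end{proof}

\section{Proofs of Theorems \ref{t3} and \ref{t4}}

\begin{lemma}\label{l6}
Let $f\in\Sigma_t$, $t>2$. There are $c,j_0,n_0$ such that, for all integers $j\ge j_0$ and $n\ge n_0$,
$$
\PP(J_n(f)>j)\le2\exp\{-cj(j+\log n)\}.
$$
\end{lemma}

\begin{proof}
Put $Y_i=|f(X_i)|$, fix $\alpha\in(1/t,1/2)$, and let $b=n^\alpha e^{j/4}$. If $J_n(f)>j$, then either more than $j$ of the $Y_i$ exceed $b$, or $\sum Y_i^2\chi(Y_i\le b)>ne^j$. The first event has probability at most
$$
(Cnb^{-t})^{j+1}=\bigl(Cn^{1-\alpha t}e^{-tj/4}\bigr)^{j+1}.
$$
For the second, apply the exponential Chebyshev inequality with parameter $b^{-2}$, and use $e^x\le1+2x$ on $[0,1]$. If $e^j\ge4\EE Y_1^2$, its probability is at most
$$
\exp\bigl\{-nb^{-2}(e^j-2\EE Y_1^2)\bigr\}\le\exp\bigl\{-\tfrac12n^{1-2\alpha}e^{j/2}\bigr\}.
$$
For large $n$, both estimates are at most $\exp\{-cj(j+\log n)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}{\rm(i)}]
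For $\theta=0$, combine Theorem \ref{t2}(i) with Lemma \ref{l6} for $j=\lfloor cs\rfloor$.

Let $\theta>0$. We may assume that $\rho_0^2(\inte(\Omega))<\infty$. Apply Lemma \ref{l3} with $\epsilon/2$; note that $|F|\in\Sigma_t$. By Lemma \ref{l6}, there is a fixed integer $j\ge1$ such that $\PP(J_n(|F|)>j)\le n^{-2t}$ for large $n$. Consider a sample in $\mathcal A_n$ for which
\begin{equation}\label{good}
J_n(|F|)\le j,\qquad\max_{i\le n}|F(X_i)|\le\frac{\gamma ka}{4j\theta}.
\end{equation}

Let $\ell$ be an integer nearest to $\lambda$, and let $I$ be the set of the $j$ indices with the largest $|F(X_i)|$. Put $D=\{W_i=\ell,\ i\in I\}$. Since $\lambda$ is bounded, $\pi_\lambda(\ell)\ge c$. Since $j$ is fixed and $k\to\infty$, \eqref{pois} and \eqref{stir} give $\PX(D)\ge c$.

Let $\bar F$ be the mean of $F(X_i)$ over $i\notin I$. Given $D$, the vector $T=\sum(W_i-\lambda)F(X_i)$ has mean
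$$
(\ell-\lambda)\sum_{i\in I}\bigl(F(X_i)-\bar F\bigr).
$$
By \eqref{good}, the norm of this mean is at most $\gamma ka/2$. The variances of the coordinates of $T$ sum to at most $2ke^j=o(k^2a^2)$. Hence $\PX(|T|\le\gamma ka)\ge c$ for large $n$, and by \eqref{red} the sample is not exceptional. Therefore
$$
\beta_n(\Omega,\epsilon)\le e^{-cn}+n^{-2t}+C\omega_n .
$$
Finally, $\theta\ge1/n$ and $ka\le n$ for large $n$. So $\omega_n\ge n^{1-2t}$, and the first two terms are negligible.
\end{proof}

From now on $f$ is as in Theorem \ref{t3}(ii), $Y_i=f(X_i)$ and $\tau^2=2\EE Y_1^2$. The function $f$ is unimodal. By the Cauchy--Schwarz inequality, both $\Omega_f$ and $\{\GG:\int f\,d\GG\ge1\}$ have the rate $\rho=1/(2\,\mathrm{Var}\,Y_1)\in(0,\infty)$. The events
$$
\mathcal B_i=\Bigl\{\sum_{l\le n,\ l\ne i}Y_l^2\le\tau^2(n-1)\Bigr\}
$$
have a common probability, which tends to one.

\begin{proof}[Proof of Theorem \ref{t3}{\rm(ii)}]
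Let $\theta=0$. Put $j=\lceil Cs\rceil$, with $C$ from Theorem \ref{t2}(ii). Then $j<n$ for large $n$. If $Y_1,\ldots,Y_{j+1}$ all exceed $(ne^j)^{1/2}$, then $J_n(f)>j$. Hence
$$
\PP(J_n(f)>j)\ge\bigl(1+(ne^j)^{1/2}\bigr)^{-t(j+1)}\ge\exp\{-C'(s^2+s\log n)\}.
$$
It remains to apply Theorem \ref{t2}(ii).

Let $\theta>0$, and let $na^t$ be bounded. For a constant $M>0$ put
$$
\mathcal D_i=\mathcal B_i\cap\Bigl\{Y_i>\frac{(M+2)ka}\theta,\ \ \max_{l\le n,\ l\ne i}Y_l\le\frac1a\Bigr\}.
$$
These events are disjoint for large $n$, because $ka/\theta\ge2s/a$. The condition on the maximum has probability at least $(1-a^t)^n\ge c$. Hence $\PP(\bigcup_i\mathcal D_i)\ge c\,\omega_n$, with $c$ depending on $M$.

Fix a sample in $\mathcal D_i$. Every resample has $|W_i-\lambda|Y_i>(M+2)ka$. So $\GG_n\in\Omega_f$ implies
$$
\Bigl|\sum_{l\ne i}(W_l-\lambda)Y_l\Bigr|>Mka.
$$
The sum on the left is a centered sum of $k$ independent variables, with values in $[0,1/a]$ and second moments at most $\tau^2$. By Bernstein's inequality,
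$$
\PX(\GG_n\in\Omega_f)\le2\exp\Bigl\{-\frac{M^2s}{2\tau^2+2M/3}\Bigr\}.
$$
For large $M$ this is less than $e^{-(\rho+\epsilon)s}$. Thus all samples in $\bigcup_i\mathcal D_i$ are exceptional.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
The events $\mathcal B_i\cap\{Y_i>\tau\sqrt n\}$ are disjoint, and their union has probability at least $cn^{1-t/2}$. Fix a sample in the $i$th event, and put $w=1+\lceil4\sqrt s/\tau\rceil$. Then
$$
\PX(W_i=w)=\binom nw n^{-w}\Bigl(1-\frac1n\Bigr)^{n-w}\ge e^{-1}w^{-w}=e^{-o(s)}.
$$
Given $W_i=w$, the sum $\sum_l(W_l-1)Y_l$ has variance at most $\tau^2n=o(n^2a^2)$. For large $n$, its mean is at least
$$
(w-1)(Y_i-\tau)\ge2\sqrt{sn}=2na.
$$
So it is at least $na$ with conditional probability at least $1/2$. Thus $L_n(\Omega)\ge-o(1)$ uniformly on the union, and this exceeds $-\rho+\epsilon$ for large $n$.
\end{proof}

\bigskip
\noindent\textbf{Abstract.} We study the probability of the samples on which the lower bound of the conditional moderate deviation principle for the bootstrap fails. The sample size is $n$, the resample size is $k_n=O(n)$, the scale is $a_n$ and the speed is $s_n=k_na_n^2$. For test functions with tails $O(u^{-t})$, $t>2$, this probability is at most $\exp\{-c\min(n,s_n^2+s_n\log n)\}$ if $n$ divides $k_n$. Otherwise it is at most $Cn(\theta_n/(k_na_n))^t$, where $\theta_n$ is the distance from $k_n/n$ to the integers. A Pareto law attains both estimates up to the constants $c$ and $C$, the second when $na_n^t$ is bounded. When $n$ divides $k_n$, we give a moment-free sufficient condition for the lower bound, which is also necessary for unimodal laws. The main tool is a small ball inequality, valid for every sample in $R^d$ and every resample size divisible by $n$: the bootstrap mean lies within $\delta\le1/2$ standard errors of the sample mean with probability at least $\delta^{C_d}$.

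\end{document}
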